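# Online Multicut and Feedback Set Problems with an Additive Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cut problems in which a graph with costs is known in advance, demands arrive online, and deletions are permanent. The standard approach maintains a fractional solution and rounds it, so its two losses multiply. We show that for several basic problems the losses can be made to add.

We give a randomized polynomial-time algorithm with competitive ratio $O(\log n+\log k\log\log k)$ against an oblivious adversary, where $n$ is the number of vertices and $k$ is the number of distinct terminals. It applies to undirected multicut with edge or vertex costs, to symmetric multicut in directed graphs, and to directed subset feedback vertex set. The guarantee is relative to the fractional optimum $\tau$, and for integer costs $k$ may be replaced by $\min\{k,\tau+2\}$. The first term is necessary even on a path. The second is the factor that Even, Naor, Rao and Schieber obtain for the directed problems offline.

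Consequently, the optimal randomized competitive ratio of each of these problems is $\Theta(\min\{k,\log n\})$ whenever $k\le n^{O(1/\log\log n)}$. For larger $k$, our bound is within a factor $O(\log\log n)$ of optimal.

**Key Words and Phrases:** Online network optimization, competitive analysis, multicuts, feedback sets, region growing, regret minimization

## 1. INTRODUCTION

In an online cut problem we are given a graph whose edges or vertices can be deleted at a cost. Demands are revealed one at a time, and each must be met on arrival by further deletions. In the *multicut* problem a demand is a pair of vertices to be disconnected. In the *subset feedback vertex set* problem the graph is directed, and a demand is a vertex that must no longer lie on a cycle. Both are special cases of *symmetric multicut*, where a demand is a pair of vertices of a directed graph that must not remain strongly connected.

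There are two separate obstacles to competing with the fractional optimum of such a problem. The first is uncertainty, which costs a factor $\Omega(\log n)$ even on a path. The second is the integrality gap, which is $\Omega(\log k)$ on expanders with $k$ terminals even when all demands are known. An algorithm that solves the relaxation online and then rounds it pays for the product of the two. For set cover such a product is essentially unavoidable, at least deterministically [Alon et al. 2003]. We ask whether it is needed for cut problems, and show that it is not.

### 1.1 Previous work

Alon, Awerbuch, Azar, Buchbinder and Naor [Alon et al. 2006] developed the approach of rounding an online fractional solution. For fractional cut problems they proved a tight logarithmic competitive ratio. Their algorithm for integral multicut in general graphs, however, does not use the fractional solution. It reduces the problem to a decomposition tree and is deterministic, with ratio $O(\log^3 n\log\log n)$. Using the distribution over trees of [Räcke 2008] in the same reduction gives a randomized ratio of $O(\log^2 n)$.

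These bounds are again products, now of the distortion of the tree and the competitive ratio on it. They are also specific to undirected graphs with edge costs. We know of no published polylogarithmic ratio for online vertex multicut or for the two directed problems. Directions can make an online problem much harder: directed Steiner network has a randomized lower bound of $\exp(\Omega(\sqrt{\log n}))$ [Hoppenworth et al. 2026].

Offline, region growing gives an $O(\log k)$-approximation for undirected multicut [Garg et al. 1996] and an $O(\log^2 k)$-approximation for symmetric multicut [Klein et al. 1997]. Seymour [1995] bounded the integrality gap of directed feedback sets by $O(\log\tau\log\log\tau)$, where $\tau$ is the fractional optimum. Building on his method, [Even et al. 2000] obtained the factor $O(\min\{\log k\log\log k,\ \log\tau\log\log\tau\})$ for symmetric multicut and subset feedback sets.

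### 1.2 Results

Scale the finite costs to be integers, and let $\kappa=\min\{k,\tau+2\}$. Neither $k$ nor $\tau$ has to be known in advance. All our bounds are for an oblivious adversary. We obtain:

— A randomized polynomial-time $O(\log n+\log\kappa\log\log\kappa)$-competitive algorithm for online symmetric multicut, relative to the fractional optimum (Theorem 7). Up to a constant, this is the offline factor of [Even et al. 2000] plus $\log n$.

— The same ratio for undirected multicut with edge or vertex costs, for the undirected generalized cuts problem of [Alon et al. 2006], and for directed subset feedback vertex set (Theorem 8).

— The optimal randomized ratio $\Theta(\min\{k,\log n\})$ for these problems when $k\le n^{O(1/\log\log n)}$ (Theorem 10).

We do not close the gap for all parameters. When $k$ and $\tau$ are both polynomial in $n$, the upper bound is $O(\log n\log\log n)$ and the lower bound is $\Omega(\log n)$.

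Our algorithm does not maintain an increasing fractional solution. Each time a cut is needed, a rounding rule receives a near-optimal fractional solution, which we call a *hint*. The rule makes the cut and returns a *charge*, a linear function whose value at the hint pays for the cut, up to negligible terms. We simulate polynomially many runs of the rule, choose their hints by a single regret-minimizing procedure, and follow one run at random. On average, the charges are then worth hardly more at the hints than at the final optimum.

The main task is to make the charges small at the optimum. A vertex may be cut off $\log n$ times, so we can afford only a constant rate each time, whereas region growing needs a higher rate. We therefore charge for the distances between the endpoints of a *flow*, rather than for the volume of a region. Distances are at most 1, so such a charge is bounded both by the volume and by the value of the flow. As a result, a high rate has to be paid only when the volume of the optimum is itself being divided into small parts. The total entropy of this division is $O(\log\kappa)$.

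Several ingredients come from earlier work. Growing a region through windows of unequal widths is the idea of [Seymour 1995]; see also [Even et al. 2000; Bringmann et al. 2025]. Obtaining a distribution over integral solutions from a game with an approximation procedure goes back to [Carr and Vempala 2002] and is central to [Räcke 2008]. The hints are computed by the standard follow-the-regularized-leader method [Shalev-Shwartz 2012]. The lower bound is the path argument of [Alon et al. 2006].

### 1.3 Organization

Section 2 defines the symmetric multicut problem. Section 3 presents the rounding rule and analyzes it for arbitrary hints. Section 4 shows how to choose the hints online. Section 5 contains the applications and the lower bounds, and Section 6 lists open questions.

## 2. PRELIMINARIES

Logarithms are to base 2, and $\log\log x$ stands for $\max\{1,\log\log x\}$.

Let $G=(V,E)$ be a directed graph on $n$ vertices. Each arc $e$ has a cost $c_e$ that is a positive integer or $\infty$. A *demand* is a pair of distinct vertices $s,t$, called *terminals*. A set $F\subseteq E$ satisfies the demand if $s$ and $t$ are in different strongly connected components of $G-F$. The *symmetric multicut* problem asks for a cheapest set satisfying all demands. We assume that a solution of finite cost exists, and we write $k$ for the number of distinct terminals.

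A *fractional solution* gives the arcs nonnegative lengths $w_e$, with length zero on arcs of infinite cost, such that every closed walk through both terminals of a demand has length at least 1. Its cost is $\sum_e c_ew_e$, where $\infty\cdot0=0$. The minimum cost $\tau$ is at most the integral optimum.

It is convenient to work with truncated distances. By a *metric* we mean a function $d:V\times V\to[0,1]$ that satisfies the triangle inequality and vanishes on the diagonal and on arcs of infinite cost. Symmetry is not required. For $A\subseteq E$ let
$$\operatorname{vol}_d(A)=\sum_{(u,v)\in A}c_{(u,v)}\,d(u,v).$$
A metric *satisfies* the demand $s,t$ if $d(s,t)+d(t,s)\ge1$. Then $\tau$ is the minimum of $\operatorname{vol}_d(E)$ over metrics satisfying all demands. In one direction, truncate the shortest-path distances of a fractional solution at 1. In the other, restrict the metric to the arcs.

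If the empty set satisfies all demands, then $\tau=0$. Otherwise $\tau\ge1/2$, since some path must have length at least $1/2$ and all costs are at least 1.

In the online problem, $G$ and $c$ are known in advance and the demands arrive one by one. The algorithm must satisfy each demand on arrival, and may only add arcs to $F$. The demand sequence does not depend on the algorithm's random choices.

## 3. ROUNDING WITH HINTS

Fix a bound $\alpha\ge1$ and let $Q=\lceil\log(16\alpha)\rceil$. A *run* maintains a set $F$ of deleted arcs and a partition of $V$ into *cells*, such that every closed walk of $G-F$ stays within one cell. Initially $F=\emptyset$ and $V$ is the only cell. Each cell $K$ stores a number $R_K$, its *record*, which starts at 0.

A demand whose terminals lie in different cells is already satisfied. If both terminals lie in one cell $K$, the run makes a *step*. The input to the step includes a *hint*: a metric $d$ that satisfies this demand and has $\operatorname{vol}_d(E)\le\alpha$. The step splits $K$ and returns a *charge*, a linear function
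$$g(\delta)=\sum_{u,v}g_{uv}\,\delta(u,v)$$
with nonnegative coefficients. In this section, hints of different steps may be completely unrelated.

### 3.1 Flows Across Windows

Consider the $j$th step of a run. Name the terminals so that $d(s,t)\ge1/2$. The sets
$$\{v\in K:d(s,v)<1/4\}\qquad\text{and}\qquad\{v\in K:d(v,t)<1/4\}$$
are disjoint, so one of them has at most $|K|/2$ vertices. We describe the step when the first one does. Otherwise we reverse all arcs, transpose $d$, exchange $s$ and $t$, perform the step, and translate its output back. The analysis is symmetric under this reversal.

Let
$$T=\min\{\lceil2\log(j+1)\rceil,\,Q\},\qquad \Lambda=1+\lceil\log T\rceil,$$
and define the widths
$$\eta_0=\frac18,\qquad \eta_i=\frac1{24\,i\min\{i,\Lambda\}}\quad(1\le i\le T).$$
Since $\sum_{i\le T}1/i\le\Lambda$, we have
$$\sum_{i=1}^T\eta_i\le\frac1{24}\sum_{i=1}^T\Big(\frac1{i^2}+\frac1{i\Lambda}\Big)\le\frac18 .$$
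Hence the radii $r_0=1/4$ and $r_{i+1}=r_i-\eta_i$, for $0\le i\le T$, are nonnegative. *Window* $i$ lies between the sets
$$A_i=\{v\in K:d(s,v)\le r_{i+1}\},\qquad B_i=\{v\in K:d(s,v)\ge r_i\}.$$
These sets are disjoint, $s\in A_i$, and $t\in B_i$. Window 0 is the outermost one.

Let $\lambda_i$ be the value of a maximum flow from $A_i$ to $B_i$ in $G[K]$, with the costs as capacities. It is finite, because $d$ is positive on every arc of $G[K]$ leaving $A_i$. Let $U_i$ be the source side of a minimum cut, so that $A_i\subseteq U_i\subseteq K\setminus B_i$.

Decompose the flow into paths from $A_i$ to $B_i$, discarding cycles and ending each path at its first vertex in $B_i$. If path $P$ carries $f_P$ units from $u_P$ to $v_P$, put
$$\Phi_i(\delta)=\sum_P f_P\,\delta(u_P,v_P).$$
The coefficients of $\Phi_i$ sum to $\lambda_i$. Finally, let $D_i$ be the set of arcs of $G[K]$ whose tail is outside $B_i$.

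**LEMMA 1.** *For $0\le i\le T$ the following hold.*

1. $\Phi_i(d)\ge\eta_i\lambda_i$.
2. *Every metric $\delta$ has $\Phi_i(\delta)\le\min\{\lambda_i,\operatorname{vol}_\delta(D_i)\}$.*
3. *$s\in U_i$, $t\notin U_i$, and $|U_i|\le|K|/2$.*
4. *If $i\ge1$, every arc of $D_i$ has its tail in $U_{i-1}$.*

*In particular, $\lambda_0\le8\alpha$.*

**Proof.** For each path, $d(u_P,v_P)\ge d(s,v_P)-d(s,u_P)\ge\eta_i$, which gives (1).

The first bound in (2) holds because $\delta\le1$. For the second, bound $\delta(u_P,v_P)$ by the sum of $\delta$ over the arcs of $P$. The paths use only arcs of $D_i$, and together they respect the capacities.

Part (3) follows from $A_i\subseteq U_i\subseteq\{v\in K:d(s,v)<1/4\}$. Part (4) follows from $K\setminus B_i\subseteq A_{i-1}\subseteq U_{i-1}$. Finally, (1) and (2) give $\lambda_0/8\le\Phi_0(d)\le\alpha$. □

### 3.2 The Rounding Rule

The rule scans the windows inward until the flow value stops halving. It then cuts in one window and charges the flow of the next, whose arcs all start in the part being cut off.

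> **(1)** If some $i\in\{1,\dots,T\}$ has $\lambda_i\ge\lambda_{i-1}/2$, take the smallest such $i$. Set $U=U_{i-1}$ and
> $$g'=\frac{\lambda_{i-1}}{\eta_i\lambda_i}\,\Phi_i\qquad(g'=0\text{ if }\lambda_i=0).$$
> If there is no such $i$, set $U=U_T$ and $g'=0$.
>
> **(2)** If $\lambda_0>2R_K$, set $R_K\leftarrow\lambda_0$ and $g''=8\Phi_0$. Otherwise set $g''=0$.
>
> **(3)** Delete all arcs from $U$ to $K\setminus U$. Remove $U$ from $K$ and make it a new cell, a *child* of $K$. Return the charge $g=g'+g''$.

The remainder of $K$ keeps its name and its record. No closed walk within the old cell can now visit both $U$ and the remainder. Thus the invariant on closed walks is preserved, and the demand is satisfied.

After the first step every cell contains a terminal. A run therefore has at most $k$ cells and at most $k-1$ steps. In particular, every step has $T\le L$, where
$$L=\min\{\lceil2\log k\rceil,\,Q\}.$$
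When an index $i$ is selected in (1), the cost of the step is $\lambda_{i-1}$, and the minimality of $i$ gives
$$\lambda_{i-1}\le2^{1-i}\lambda_0. \tag{1}$$

### 3.3 Analysis

Let $d_j$ and $g_j$ be the hint and the charge of step $j$, and let $C$ be the total cost of the run. From now on, $R_K$ denotes the final record of cell $K$. Every step made in $K$ has $\lambda_0\le2R_K$. We write $\|g\|$ for the Euclidean norm of the coefficients of $g$.

We first evaluate the charges at the hints.

**LEMMA 2.** *Every charge has $\|g_j\|\le500\alpha$, and*
$$\sum_jg_j(d_j)\ \ge\ C-6\alpha+\sum_KR_K .$$

**Proof.** By Inequality (1), the coefficients of a nonzero $g'$ sum to
$$\lambda_{i-1}/\eta_i\le48\,i^22^{-i}\lambda_0\le54\lambda_0.$$
Those of $g''$ sum to at most $8\lambda_0$. Hence $\|g_j\|\le62\lambda_0\le500\alpha$.

If step $j$ selects an index $i$, then $g'(d_j)\ge\lambda_{i-1}$ by Lemma 1, so $g'$ pays for the step. Otherwise the step costs $\lambda_T\le2^{-T}\cdot8\alpha$. If $T=Q$, this cost is an integer that is at most $1/2$, so it is zero. If $T<Q$, it is at most $8\alpha/(j+1)^2$. These unpaid costs sum to less than $6\alpha$.

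Finally, if $R_K>0$, the step that set the last record of $K$ has $g''(d_j)=8\Phi_0(d_j)\ge R_K$. □

Next we evaluate all the charges at one fixed metric $\delta$ with $\operatorname{vol}_\delta(E)\le\alpha$.

The cells form a tree whose root is the initial cell. We assign a set of arcs $E_U$ to each cell $U$. The root is assigned $E$. If $U$ was split from $K$, then $E_U$ consists of the arcs that had both ends in $K$ just before the split and at least one end in $U$ just after it. The *mass* of $U$ is $\mu_U=\operatorname{vol}_\delta(E_U)$. Call $U$ *heavy* if $\mu_U\ge1/(96Q^2)$, and *light* otherwise. Let $p(U)$ denote the parent of $U$.

**LEMMA 3.** *The masses of the children of a cell $K$ sum to at most $\mu_K$. Moreover,*
$$\sum_K\mu_K\le(1+\log n)\,\alpha\qquad\text{and}\qquad\sum_{U}\mu_U\log\frac{\mu_{p(U)}}{\mu_U}\le3L\alpha,$$
*where the second sum is over the heavy cells other than the root.*

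**Proof.** An arc that has both ends in $K$ at some time belongs to $E_K$. Once a child $U$ has been removed from $K$, no arc of $E_U$ has both ends in $K$. So the sets $E_U$ of the children are disjoint subsets of $E_K$, which proves the first claim.

It follows that the cells at any one depth have total mass at most $\alpha$. By Lemma 1, a child starts with at most half as many vertices as its parent started with. The depth is therefore at most $\log n$, which gives the first inequality.

For the second, we may assume that some cell is heavy. The heavy cells then form a subtree containing the root. Let $\mu\le\alpha$ be the mass of the root. For a heavy cell $K$, let $m_K\ge0$ be $\mu_K$ minus the masses of its heavy children. For heavy $U$, the mass $\mu_U$ is the sum of $m_K$ over the heavy cells in the subtree of $U$. Exchanging the order of summation and telescoping along paths from the root gives
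$$\sum_U\mu_U\log\frac{\mu_{p(U)}}{\mu_U}=\sum_{K\text{ heavy}}m_K\log\frac{\mu}{\mu_K}.$$

We bound the right-hand side in two ways. There are at most $k$ numbers $m_K$, they sum to $\mu$, and $\mu_K\ge m_K$. A distribution on $k$ points has entropy at most $\log k$, so the sum is at most $\mu\log k$. On the other hand, since $K$ is heavy and $Q\ge4$,
$$\log\frac{\mu}{\mu_K}\le\log(16\alpha)+\log(6Q^2)\le3Q.$$
The sum is thus at most $\alpha\min\{\log k,3Q\}\le3L\alpha$. □

The next lemma is the heart of the proof. The factor $\log L$ from region growing multiplies only the second sum of Lemma 3.

**LEMMA 4.**
$$\sum_jg_j(\delta)\ \le\ \frac C2+\sum_KR_K+O(\log n+L\log L)\,\alpha .$$

**Proof.** Consider a step with $g'\ne0$ that splits $U$ from $K$ and selects the index $i$. Lemma 1 gives $D_i\subseteq E_U$, and hence $\Phi_i(\delta)\le\min\{\lambda_i,\mu_U\}$. Using $\lambda_{i-1}\le2\lambda_i$ and Inequality (1), we get
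$$g'(\delta)\le\frac1{\eta_i}\min\{\lambda_{i-1},\,2\mu_U\}\le48\,i\min\{i,\Lambda\}\cdot\min\{2^{-i}\lambda_0,\ \mu_U\}. \tag{2}$$
We distinguish three cases.

*Case 1: $U$ is light.* Since $i\le Q$, Inequality (2) gives $g'(\delta)\le48Q^2\mu_U\le1/2$. The cost of the step is a positive integer, because $g'\neq0$. So these steps contribute at most $C/2$ in total.

*Case 2: $U$ is heavy and $i\le2\log(\mu_K/\mu_U)$.* Now Inequality (2) gives
$$g'(\delta)\le96\,\Lambda\,\mu_U\log\frac{\mu_K}{\mu_U}.$$
Every step has $\Lambda\le1+\lceil\log L\rceil$. By Lemma 3, these steps contribute $O(L\log L)\,\alpha$ in total.

*Case 3: $U$ is heavy and $i>2\log(\mu_K/\mu_U)$.* Here $2^{-i/2}\le\mu_U/\mu_K$. We bound the last minimum in (2) by the geometric mean and use $\lambda_0\le2R_K$:
$$\min\{2^{-i}\lambda_0,\mu_U\}\le2^{-i/4}\sqrt{2^{-i/2}\cdot2R_K\,\mu_U}\le2^{-i/4}\,\mu_U\sqrt{2R_K/\mu_K}.$$
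Every positive integer $i$ has $i^22^{-i/4}\le18$. Therefore
$$g'(\delta)\le1250\,\mu_U\sqrt{R_K/\mu_K}.$$
The masses of the children of $K$ sum to at most $\mu_K$. So the steps of this case that are made in $K$ contribute at most $1250\sqrt{R_K\mu_K}$.

It remains to account for the charges $g''$. A step that sets a record in $K$ has $D_0\subseteq E_K$, so Lemma 1 gives
$$g''(\delta)\le8\min\{\lambda_0,\mu_K\}\le8\sqrt{\lambda_0\mu_K}.$$
Each record of $K$ is more than twice the previous one, and the last is $R_K$. These charges therefore sum to at most
$$8\sqrt{R_K\mu_K}\sum_{h\ge0}2^{-h/2}\le28\sqrt{R_K\mu_K}.$$

Together, Case 3 and the records of $K$ contribute at most
$$1280\sqrt{R_K\mu_K}\le R_K+640^2\mu_K .$$
Summing over $K$ and applying the first inequality of Lemma 3 completes the proof. □

When Lemma 4 is subtracted from Lemma 2, the records cancel, and we obtain the following.

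**THEOREM 5.** *For every run with bound $\alpha\ge 1$, and every metric $\delta$ with $\operatorname{vol}_\delta(E)\le\alpha$,*
$$C\ \le\ 2\sum_j\big(g_j(d_j)-g_j(\delta)\big)+O(\log n+L\log L)\,\alpha .$$

## 4. COMPUTING THE HINTS ONLINE

The sum in Theorem 5 is the regret of the hints with respect to $\delta$. It may be large for a single run. However, regret can be kept proportional to the square root of the number of steps. It thus becomes negligible when many runs share one source of hints.

Let $N$ be the smallest power of two that is at least $500^2n^3$. At the outset the algorithm chooses an index uniformly from $\{1,\dots,N\}$. This is its only use of randomness. It works in phases, each with its own bound $\alpha$. Initially $\alpha=0$. A new demand is handled as follows.

> **(1)** Compute the fractional optimum $\tau'$ of all demands so far. If $\tau'=0$, do nothing further.
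>
> **(2)** If $\tau'>\alpha$, begin a new phase: set $\alpha\leftarrow2\tau'$ and $\beta\leftarrow N\alpha/(2n^2)$, and start $N$ fresh runs on $G$ with bound $\alpha$.
>
> **(3)** Consider in turn each run in which the two terminals share a cell.
>
> — Let $\mathcal P$ be the set of metrics of volume at most $\alpha$ that satisfy all demands so far. Let $\Gamma$ be the sum of the charges returned so far in this phase, by all runs.
>
> — Make a step in this run, using as the hint the minimizer of $\Gamma(d)+\beta\|d\|^2$ over $\mathcal P$.
>
> **(4)** Add to the solution all arcs deleted by the run with the chosen index.

In every phase $\alpha\ge1$, and $\mathcal P$ is a nonempty polytope. Each demand is satisfied by every run of its phase, and arcs added in earlier phases remain in the solution. The algorithm is therefore always feasible.

**LEMMA 6.** *Let $d_1,\dots,d_M$ and $g_1,\dots,g_M$ be the hints and charges of one phase, over all runs, in order of occurrence. Let $\delta$ be an optimal metric for the demands received up to the end of that phase. Then*
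$$\sum_{j=1}^M\big(g_j(d_j)-g_j(\delta)\big)\le N\alpha .$$

**Proof.** Let $\mathcal P_j$ be the polytope used for $d_j$, and put $\mathcal P_{M+1}=\{\delta\}$. These sets form a decreasing sequence. Define
$$H_j(x)=\sum_{i<j}g_i(x)+\beta\|x\|^2,\qquad h_j=\min_{x\in\mathcal P_j}H_j(x).$$
Since $d_j$ minimizes $H_j$ over a convex set, every $x\in\mathcal P_j$ has $H_j(x)\ge h_j+\beta\|x-d_j\|^2$. Hence, for $x\in\mathcal P_{j+1}$,
$$H_{j+1}(x)\ge h_j+g_j(d_j)+\beta\|x-d_j\|^2-\|g_j\|\,\|x-d_j\|\ge h_j+g_j(d_j)-\frac{\|g_j\|^2}{4\beta}.$$
The last expression is thus a lower bound on $h_{j+1}$.

We sum over $j$, using $h_1\ge0$ and $h_{M+1}\le\sum_jg_j(\delta)+\beta n^2$. Since $M\le Nn$ and $\|g_j\|\le500\alpha$, this gives
$$\sum_j\big(g_j(d_j)-g_j(\delta)\big)\le\beta n^2+\frac{Nn(500\alpha)^2}{4\beta}=\frac{N\alpha}2+\frac{500^2n^3\alpha}2\le N\alpha .\qquad\square$$

**THEOREM 7.** *There is a randomized polynomial-time algorithm for online symmetric multicut whose expected cost on every fixed demand sequence is*
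$$O(\log n+\log\kappa\log\log\kappa)\cdot\tau,\qquad\text{where }\kappa=\min\{k,\tau+2\}.$$
*It uses $O(\log n)$ random bits in total.*

**Proof.** Fix a phase and take $\delta$ as in Lemma 6. Apply Theorem 5 to each of the $N$ runs and average. By Lemma 6, the average cost of a run is $O(\log n+L\log L)\,\alpha$. The runs do not depend on the random index, so this also bounds the algorithm's expected cost in the phase.

Every phase has $\alpha\le2\tau$, and hence $L=O(\log\kappa)$. The bound $\alpha$ more than doubles from one phase to the next, so the bounds sum to at most $4\tau$. This proves the claim on the cost.

Each demand requires one linear program and at most $N=O(n^3)$ steps. A step requires $O(\log n)$ maximum flow computations and one convex quadratic program with $O(n^3)$ constraints. The latter can be solved exactly in polynomial time [Kozlov et al. 1979].

A hint influences a charge only through the orientation of the step and the sets $A_i,B_i$, and the flows can be taken to be integral. So each charge has polynomial bit length, independently of earlier steps. A phase has at most $Nn$ steps, and therefore $\Gamma$ has polynomial bit length as well. □

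## 5. APPLICATIONS AND LOWER BOUNDS

### 5.1 Multicuts, Generalized Cuts and Feedback Sets

In *undirected multicut*, a demand asks to disconnect two vertices by deleting edges or, in the vertex version, by deleting vertices. Deleting a terminal satisfies its demands, and this can be forbidden by giving the vertex infinite cost. In *undirected generalized cuts*, a demand consists of two disjoint vertex sets to be disconnected from each other, and all their members count as terminals. In *directed subset feedback vertex set*, a demand is a single terminal, and all cycles through it must be destroyed by deleting vertices.

In each problem, a fractional solution assigns lengths to the deletable objects so that every path or cycle to be destroyed has length at least 1.

**THEOREM 8.** *The guarantee of Theorem 7 holds for undirected multicut and undirected generalized cuts, with edge or vertex costs, and for directed subset feedback vertex set.*

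**Proof.** First consider a directed graph with vertex costs. Replace each vertex $v$ by an arc $(v^-,v^+)$ of cost $c_v$, and each original arc $(u,v)$ by an arc $(u^+,v^-)$ of infinite cost. Deleting $v$ corresponds to deleting $(v^-,v^+)$.

The vertices $v^-$ and $v^+$ are strongly connected exactly when $v$ survives and lies on a surviving cycle. A feedback demand $v$ therefore becomes the demand $v^-,v^+$.

For undirected vertex multicut, replace each edge by two opposite arcs and apply the same construction. Then $s^+$ and $t^+$ are strongly connected exactly when $s$ and $t$ survive and are connected. For edge costs, first subdivide each edge by a vertex carrying its cost, and give the original vertices infinite cost. A generalized cut demand $(S,S')$ is presented as the sequence of all pairs in $S\times S'$.

After parallel edges are merged, each reduction produces $O(n^2)$ vertices and at most $2k$ terminals. It preserves integral solutions and their costs. It also maps each fractional solution to one of the same cost. Theorem 7 now applies. □

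### 5.2 Lower Bounds

The following is the argument of [Alon et al. 2006, Lemma 6]. We include it to count the terminals and to cover feedback sets.

**LEMMA 9.** *For each problem of Theorems 7 and 8 and each integer $\ell\ge1$, there is a graph on $O(2^\ell)$ vertices with the following property. For every randomized online algorithm, some fixed sequence with at most $\ell+2$ terminals has integral optimum 1 and forces expected cost at least $\ell/2$.*

**Proof.** Take a path of $2^\ell$ unit-cost edges. For each dyadic subpath $I$ we need a demand that is satisfied exactly when an edge of $I$ is deleted.

For undirected multicut, use the endpoints of $I$. For symmetric multicut, do the same after replacing each edge by two opposite arcs. For feedback sets, direct the path forward. For each dyadic subpath $I$ from $a$ to $b$, add a vertex $x_I$ and arcs $(b,x_I)$ and $(x_I,a)$, and use the demand $x_I$. The added detours all lead backward, so every cycle through $x_I$ contains all of $I$. In the problems with vertex costs, subdivide the path edges by unit-cost vertices and give all other vertices infinite cost.

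The adversary first requests the whole path. After requesting $I$, it requests the half of $I$ with the smaller expected number of deletions, and it continues until a single edge has been requested. This sequence depends only on the description of the algorithm.

Once $I$ has been served, it contains at least one deletion. The discarded half therefore contains at least $1/2$ deletions in expectation. The $\ell$ discarded halves are disjoint, so the expected cost is at least $\ell/2$. One deletion in the last subpath satisfies all demands. Each request after the first introduces one new terminal. □

**THEOREM 10.** *Fix a constant $A$, and let $2\le k\le n^{A/\log\log n}$. For each problem of Theorems 7 and 8, the optimal randomized competitive ratio against an oblivious adversary, on instances with at most $n$ vertices and $k$ terminals, is $\Theta(\min\{k,\log n\})$. This holds relative to both the integral and the fractional optimum.*

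**Proof.** The lower bound is Lemma 9 with $\ell=\Theta(\min\{k,\log n\})$. In the stated range $\log k\log\log k=O(\log n)$, so Theorems 7 and 8 give the upper bound $O(\log n)$.

For the upper bound $O(k)$, it suffices to treat symmetric multicut. Maintain cells as in Section 3. When a demand has both terminals in a cell $K$, split $K$ along the cheaper of a minimum $s$–$t$ cut and a minimum $t$–$s$ cut of $G[K]$. In an optimal metric, one of the two distances between the terminals is at least $1/2$. Any flow in that direction has value at most $2\tau$, so the split costs at most $2\tau$. There are at most $k-1$ splits. □

## 6. CONCLUDING REMARKS

For symmetric multicut and directed subset feedback sets, the offline guarantee of region growing can be achieved online with an additive loss of $O(\log n)$. The same algorithm is optimal for undirected edge and vertex multicut when the number of terminals is between $\log n$ and $n^{O(1/\log\log n)}$.

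Two questions remain. The first is whether undirected multicut admits an $O(\log n)$-competitive algorithm for every $k$. The factor $\log\log\kappa$ enters our proof only in Case 2 of Lemma 4. Removing it for directed graphs would also give an $O(\log n)$ integrality gap for feedback sets, so it seems more promising to use the symmetry of undirected distances, which we do not.

The second question is whether a deterministic algorithm can match Theorem 7. Our algorithm deterministically maintains polynomially many feasible solutions of small average cost, and uses randomness only to choose among them.
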